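# On near-optimal mode selection in Vandermonde–Khatri–Rao least squares problems, with applications to DMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse dynamic mode decomposition (DMD) asks for the $\ell$ computed modes that best reconstruct $m$ snapshots in $\mathbb C^n$. We give a deterministic algorithm that selects at most $\ell$ modes whose unweighted squared error is within a factor $1+\varepsilon$ of the optimum. For the untruncated DMD it takes $O(nm^2)+\exp(O(\varepsilon^{-3}\log^{16}(mK)))$ arithmetic operations, where $K$ bounds the condition numbers of the snapshot matrix and of the column-scaled least squares matrix. The cost is quasi-polynomial for fixed $\varepsilon$ and polynomially bounded $K$. For $n\ge m$, such a bound on $K$ holds with high probability for arbitrary data of norm at most one with inverse-polynomial complex Gaussian noise. For a general truncated DMD the cost also depends on the crowding of the Ritz values. The main tool is a bound on the total overlap between the modes on the two sides of any frequency. It allows arbitrary mode shapes, and is polynomial in the crowding and in the logarithms of the size and the condition number. Conversely, exact selection is NP-hard even for $K\le4$, and under the exponential time hypothesis neither of the exponents $3$ and $16$ can be replaced by a number below one.

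**Keywords:** best subset selection, dynamic mode decomposition, Khatri–Rao product, principal angles, structured least squares, Vandermonde matrix

## 1 Introduction

Dynamic mode decomposition [20] extracts Ritz pairs $(\lambda_j,z_j)$, $j=1,\dots,k$, from snapshots $\mathbf f_1,\dots,\mathbf f_{m+1}\in\mathbb C^n$ of a dynamical process. There may be a thousand or more such pairs. To identify coherent structures one needs a set $\mathcal J$ of only $\ell$ indices, and amplitudes $\alpha_j$, that minimize

$$\sum_{i=1}^m\Big\|\mathbf f_i-\sum_{j\in\mathcal J}z_j\alpha_j\lambda_j^{i-1}\Big\|_2^2 .\tag{1.1}$$

For fixed $\mathcal J$ this is a least squares (LS) problem whose matrix $S$ is the Khatri–Rao product of a Vandermonde matrix and the matrix of modes. Drmač, Mezić and Mohr [9] identified its relevant condition number and developed QR-based solvers. They left the choice of $\mathcal J$ to an assumed *reconstruction wizard* [9, §2.2].

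Several wizards are in use. The sparsity promoting DMD of Jovanović, Schmid and Nichols [14] replaces the combinatorial search by an $\ell_1$ relaxation. Other methods rank the modes [15], choose them greedily [7, 18], or use least angle regression [11]. To our knowledge, none of these works guarantees an error close to the minimum of (1.1).

General theory does not close this gap. Sparse least squares is NP-hard [16], and the guarantees for greedy selection deteriorate with the small eigenvalues of the Gram matrix [6]. Dynamic programming is available when the Gram matrix is banded [10] or has small treewidth [4, 5]. The Gram matrix of (1.1) is dense, however, and need not be close to a banded matrix (Example 3.3). Its off-diagonal blocks can have full rank, since the $z_j$ are arbitrary.

We show that the Vandermonde factor alone makes near-optimal selection possible. Suppose that the DMD is untruncated, and that the snapshot matrix and the column-scaled $S$ have condition numbers at most $K$. Then (1.1) can be minimized to within a factor $1+\varepsilon$, with no additional modes, in

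$$O(nm^2)+\exp\!\big((\varepsilon^{-1}\log(mK))^{O(1)}\big)$$

operations. Under the exponential time hypothesis (ETH), this form of the bound is optimal up to the degree of the polynomial. Our degree is large, so this is a result on complexity and not a practical method.

The reason behind it is geometric. Split the modes at any frequency. If the Ritz values are not crowded, the two resulting spaces of trajectories are nearly orthogonal outside a polylogarithmic number of directions. This remains true when the columns of $S$ form polynomially ill-conditioned bases of these spaces.

The closest results on such angles that we know of are the following. Batenkov, Diederichs, Goldman and Yomdin [3] prove near-orthogonality of separated clusters of scalar exponentials with nodes on the unit circle. For infinite vector time series, the angles can be compared with scalar angles repeated once for each channel; see Humpherys [12]. Our bound requires no gap between the two groups, holds on a finite window for growing and decaying modes, and does not depend on the number $n$ of channels.

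In §2 we fix the notation and define crowding. The angle bound is proved in §3. In §4 it is used to orthogonalize $S$ approximately by a sparse matrix. The selection algorithm follows in §5, together with its consequences for the DMD and for noisy data. Lower bounds are proved in §6.

## 2 Preliminaries

Constants in $O(\cdot)$ are absolute. Operation counts refer to exact arithmetic operations, square roots and comparisons. The Ritz pairs are part of the input.

### 2.1 DMD and sparse reconstruction

Let $m,k\ge2$, $\mathbf X=(\mathbf f_1,\dots,\mathbf f_m)$, and $Z=(z_1,\dots,z_k)$ with $\|z_j\|_2=1$. Put

$$v(\lambda)=(1,\lambda,\dots,\lambda^{m-1})^T,\qquad \nu_j=1/\|v(\lambda_j)\|_2 .$$

Let $V\in\mathbb C^{k\times m}$ have the unit rows $\nu_jv(\lambda_j)^T$. The Khatri–Rao product $S=V^T\odot Z$ has the unit columns $s_j=\nu_jv(\lambda_j)\otimes z_j$, and

$$Sx=\operatorname{vec}(Z\operatorname{diag}(x)V),\qquad C:=S^*S=(Z^*Z)\circ\overline{VV^*};$$

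see [9, §3.2]. Throughout, **$S$ is assumed to have full column rank**, and

$$\kappa=\|S^\dagger\|_F,\qquad b=\ln(km\kappa).$$

Note that $\sqrt k\le\kappa\le\sqrt k\,\kappa_2(S)$ and $b>1$. With $\mathbf f=\operatorname{vec}\mathbf X$, the minimum of (1.1) is

$$E_\ell=\min_{\|x\|_0\le\ell}\|\mathbf f-Sx\|_2^2 ,$$

where $\|x\|_0$ is the number of nonzero entries. The unconstrained solution is $a=S^\dagger\mathbf f$.

We call the DMD *untruncated* if $\mathbf X$ has full column rank, $k=m$, and the Ritz values are distinct. The $\lambda_j$ are then the roots of

$$\chi(\lambda)=\lambda^m-v(\lambda)^T\mathbf X^\dagger\mathbf f_{m+1},\tag{2.1}$$

and the $z_j$ are the normalized columns of $\mathbf XV^{-1}$. Indeed, $\mathbf X^\dagger(\mathbf f_2,\dots,\mathbf f_{m+1})$ is the companion matrix of $\chi$, and the rows of $V$ are its left eigenvectors. In this case $\mathbf X=Z\operatorname{diag}(a)V$ exactly.

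Until §5.2 the pairs $(\lambda_j,z_j)$ are arbitrary and need not come from a DMD.

### 2.2 Crowding of the Ritz values

Define the frequency and the width of the $j$th mode by

$$\varphi_j=|\arg\lambda_j|\in[0,\pi],\qquad h_j=\max\big\{1/m,\;1-\min(|\lambda_j|,|\lambda_j|^{-1})\big\}.$$

For $\lambda_j=0$ put $\varphi_j=0$ and $h_j=1$. The index $j$ has *level* $h\in\{1,\frac12,\frac14,\dots\}$ if $h/2<h_j\le h$. Only the $O(b)$ levels $h\ge1/m$ occur.

The *crowding* $\beta$ is the largest number of indices of one level $h$ whose frequencies lie in one closed interval of length $h$. Thus, for every interval $I$,

$$\#\{j\text{ of level }h:\ \varphi_j\in I\}\le\beta\,(|I|/h+1).\tag{2.2}$$

**Proposition 2.1.** *We have $\beta=O(\|V\|_2^2)$. If $V$ has full row rank, then also $\beta=O(1+\ln\|V^\dagger\|_2)$.*

*Proof.* Take $\beta$ indices of level $h$ that attain the maximum. Inverting nonzero nodes amounts to reversing the order of the columns and multiplying the rows by unimodular numbers. After discarding at most half of the indices, we may therefore assume $1-h\le|\lambda_j|\le1$.

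These nodes lie in two sets of diameter at most $2h$. Hence $N$ of them, with $\beta=O(N)$, lie within distance $h/192$ of one of them, say $\mu$.

On the disc $|\lambda-\mu|\le h/4$ we have $\|v(\lambda)\|_2^2\le8/h$. Indeed, either $1-|\mu|>h/2$ and $|\lambda|\le1-h/4$, or $m<2/h$ and $|\lambda|\le1+1/(2m)$. Since $mh\ge1$, we also have

$$\|v(\lambda_j)\|_2^2\ge\sum_{t<m}(1-h)^{2t}\ge\frac1{4h}.$$

Expand $v$ in its Taylor series at $\mu$. By Cauchy's estimates, for every $q\ge1$ each of the $N$ vectors $\nu_jv(\lambda_j)$ is within $12\cdot48^{-q}\le4^{-q}$ of the span of the first $q$ coefficients.

The choice $q=1$ gives $\|V\|_2^2\ge15N/16$. If $N\ge2$, the choice $q=N-1$ shows that these $N$ rows are within $\sqrt N\,4^{1-N}\le2^{1-N}$ of a matrix of rank less than $N$. Hence $\|V^\dagger\|_2\ge2^{N-1}$. ∎

## 3 Angles between frequency bands

For an index set $L$, let $P_L$ be the orthogonal projector onto $\operatorname{span}\{s_j:j\in L\}$. The sum of the squared cosines of the principal angles between two such spans is

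$$\|P_LP_R\|_F^2=\|C_{LL}^{-1/2}C_{LR}C_{RR}^{-1/2}\|_F^2 .\tag{3.1}$$

Estimating the three factors separately costs a power of $\kappa$. We show that a power of $\log\kappa$ is enough.

### 3.1 Infinitely many snapshots

Let $\mathcal H_n$ be the Hilbert space of square summable sequences $(g_t)_{t\ge0}$ in $\mathbb C^n$, with inner product linear in its first argument. For $|\mu|,|\mu'|<1$ put

$$e_\mu=(\mu^t)_{t\ge0}\in\mathcal H_1,\qquad \psi(\mu,\mu')=\frac{(1-|\mu|^2)(1-|\mu'|^2)}{|1-\bar\mu\mu'|^2}.$$

Let $\mathcal K$ be spanned by finitely many $e_{\mu'}$ with distinct nodes $\mu'$. We use the classical consequence of Cauchy's determinant formula

$$\operatorname{dist}\big(e_\mu/\|e_\mu\|,\mathcal K\big)^2=\prod_{\mu'}\Big|\frac{\mu-\mu'}{1-\bar\mu\mu'}\Big|^2=\prod_{\mu'}\big(1-\psi(\mu,\mu')\big).\tag{3.2}$$

The next bound involves neither the spatial vectors nor a condition number. The orthonormal basis in its proof is the vector form of the Malmquist–Takenaka basis; see [17] for background.

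**Proposition 3.1.** *Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans of two finite families $\{e_{\mu_i}\otimes\xi_i\}$ and $\{e_{\mu'_j}\otimes\xi'_j\}$ in $\mathcal H_n$, with all nodes in the open unit disc. Then*

$$\|\Pi\,\Pi'\|_F^2\le\sum_{i,j}\psi(\mu_i,\mu_j').$$

*Proof.* Discard redundant members of the first family, and orthonormalize the others in order to obtain $u_1,u_2,\dots$. Let $U$ denote the forward shift on $\mathcal H_n$ or $\mathcal H_1$. It is an isometry, and $U^*(e_\mu\otimes\xi)=\mu\,e_\mu\otimes\xi$. Hence $U^{*t}u_i-\mu_i^tu_i$ lies in the span of $u_1,\dots,u_{i-1}$.

Fix $i$ and put $\hat e=e_{\mu_i}/\|e_{\mu_i}\|$. Then

$$\langle U^{*t}u_i,u_i\rangle=\mu_i^t=\langle U^{*t}\hat e,\hat e\rangle,\qquad t\ge0 .$$

So the families $(U^tu_i)_{t\ge0}$ and $(U^t\hat e)_{t\ge0}$ have the same Gram matrix. The second family has dense span in $\mathcal H_1$, because $\hat e-\mu_iU\hat e$ is a nonzero multiple of $(1,0,0,\dots)$. Therefore there is an isometry $\Theta:\mathcal H_1\to\mathcal H_n$ with $\Theta\hat e=u_i$ and $\Theta U=U\Theta$.

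Taking adjoints shows that $\Theta^*(e_{\mu_j'}\otimes\xi_j')$ belongs to $\ker(U^*-\mu_j')=\mathbb Ce_{\mu_j'}$. Thus $\Theta^*$ maps the range of $\Pi'$ into $\mathcal K=\operatorname{span}\{e_{\mu'_j}\}$. For a unit vector $g$ in that range,

$$|\langle u_i,g\rangle|=|\langle\hat e,\Theta^*g\rangle|\le\|P_{\mathcal K}\hat e\| .$$

By (3.2), $\|\Pi'u_i\|^2\le1-\prod_{\mu'}(1-\psi(\mu_i,\mu'))\le\sum_j\psi(\mu_i,\mu_j')$. Summing over $i$ completes the proof. ∎

### 3.2 Finitely many snapshots

**Theorem 3.2.** *Let $S$ have full column rank. Let $L$ and $R$ be disjoint index sets such that, for some $\theta$, we have $\varphi_i\le\theta\le\varphi_j$ for all $i\in L$, $j\in R$. Then*

$$\|P_LP_R\|_F^2=O(\beta^2b^9).$$

The block $C_{LR}$ is a sum of two terms, one from each end of the time window. We reproduce each term by a smooth infinite window, to which Proposition 3.1 applies.

*Proof.* Replacing a zero node by a small positive one does not change $\beta$ or the frequencies. By continuity we may assume that all $\lambda_j\ne0$. Set

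$$d=\lceil2b\rceil,\qquad\delta=4d/m,\qquad\rho=e^{-\delta},\qquad\Delta=8d\delta .$$

Then

$$\rho^{(m-1)/2}\le e^{-d}\le(km\kappa)^{-2},\qquad(1-\rho)^{-1}\le1+\delta^{-1}\le m.\tag{3.3}$$

We also use the elementary inequality

$$|1-w|\ge|\arg w|/\pi,\qquad w\ne0.\tag{3.4}$$

*Step 1: removing the modes near the cut.* Put $g_j=|\varphi_j-\theta|$, and remove all indices with $g_j\le\max(\Delta,h_j)$. By (2.2) their number is at most

$$\sum_h\beta(2\Delta/h+3)=O(\beta b^2),$$

where the sum is over the levels. Each removal lowers $\|P_LP_R\|_F^2=\operatorname{tr}(P_LP_R)$ by at most one.

We may thus assume that $g_j>\max(\Delta,h_j)$ on $L\cup R$, and that both sets are nonempty. For $i\in L$ and $j\in R$, the number $x_{ij}=\bar\lambda_i\lambda_j$ satisfies

$$|\arg x_{ij}|\ge\varphi_j-\varphi_i=g_i+g_j>2\Delta.\tag{3.5}$$

*Step 2: separating the two ends.* Summing the geometric series gives $C_{LR}=G+\widetilde G$, where

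$$G_{ij}=\frac{\nu_i\nu_j\,z_i^*z_j}{1-x_{ij}},\qquad\widetilde G_{ij}=\frac{\nu_i\nu_j\,z_i^*z_j\,x_{ij}^{m-1}}{1-x_{ij}^{-1}} .$$

Reversing time replaces $(\lambda_j,z_j)$ by $(\lambda_j^{-1},(\lambda_j/|\lambda_j|)^{m-1}z_j)$. This preserves $C$, $\varphi_j$ and $h_j$, and it exchanges $G$ and $\widetilde G$. By (3.1), it suffices to bound $\|C_{LL}^{-1/2}GC_{RR}^{-1/2}\|_F$.

*Step 3: a bounded map into $\mathcal H_n$.* Define the window

$$\omega_t=1-(1-\rho^t)^d,\qquad t\ge0 .$$

It satisfies $0\le\omega_t\le\min(1,d\rho^t)$. Call $j$ *visible* if $|\lambda_j|\le\rho^{-1/2}$. Let $J:\mathbb C^k\to\mathcal H_n$ have $j$th column $(\omega_t\nu_j\lambda_j^tz_j)_{t\ge0}$ if $j$ is visible, and zero otherwise. We claim that

$$\|Jy\|\le2\|Sy\|_2\qquad\text{for all }y\in\mathbb C^k.\tag{3.6}$$

Let $\Omega$ be the contraction that multiplies block $t$ of a vector in $\mathbb C^{mn}$ by $\omega_t$, for $0\le t<m$, and appends zeros. Consider the $j$th column of $J-\Omega S$.

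- If $j$ is visible, only its blocks with $t\ge m$ can be nonzero. Since $\nu_j\le1$, they have norms at most $d\rho^{t/2}$.
- Otherwise only its blocks with $t<m$ can be nonzero. Since $\nu_j\le|\lambda_j|^{1-m}$, they have norms at most $d\rho^t|\lambda_j|^{t+1-m}\le d\rho^{(m-1+t)/2}$.

In both cases the squared norm of the column is at most $d^2\rho^{m-1}/(1-\rho)$. By (3.3),

$$\|J-\Omega S\|_2\le\sqrt{km}\,de^{-d}\le\sqrt{km}\,e^{-d/2}\le1/\kappa .$$

As $\|y\|_2\le\kappa\|Sy\|_2$, this proves (3.6).

*Step 4: the window reproduces $G$.* We show that

$$|G_{ij}-(J^*J)_{ij}|\le me^{-d},\qquad i\in L,\ j\in R.\tag{3.7}$$

Write $x=x_{ij}$ and $F(s)=(1-e^{-\delta s}x)^{-1}$. By (3.4) and (3.5), $F$ is analytic on the strip $|\operatorname{Im}s|\le8d$, and there $|F|\le\pi/\Delta\le m/10$.

If $i$ or $j$ is not visible, then $(J^*J)_{ij}=0$ and $|G_{ij}|\le\rho^{(m-1)/2}|F(0)|$. This gives (3.7).

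Suppose both are visible, so that $|x|\le1/\rho$. For real $s$ and $q\le2d$, Cauchy's estimate gives

$$|F^{(q)}(s)|\le q!\,(8d)^{-q}\,m/10\le4^{-q}m/10 .$$

The $q$th difference $\sum_p(-1)^p\binom qpF(p)$ is, up to sign, an average of $F^{(q)}$. It therefore obeys the same bound. Apply the linear functional $u^p\mapsto F(p)$ to the polynomial identity

$$1-\big(1-(1-u)^d\big)^2=2(1-u)^d-(1-u)^{2d}.$$

The square on the left contains only powers $p\ge2$, for which $F(p)=\sum_{t\ge0}\rho^{pt}x^t$. We obtain

$$\Big|\frac1{1-x}-\sum_{t\ge0}\omega_t^2x^t\Big|\le\frac{3m}{10}\,4^{-d},$$

and (3.7) follows.

*Step 5: applying Proposition 3.1.* Let $\Pi_L$ project orthogonally onto

$$\operatorname{span}\{e_{\rho^p\lambda_j}\otimes z_j:\ j\in L\text{ visible},\ 1\le p\le d\},$$

and define $\Pi_R$ likewise. All these nodes have modulus at most $\rho^{1/2}<1$. Since $\omega_t$ is a linear combination of $\rho^t,\dots,\rho^{dt}$, the columns $J_L$ lie in the range of $\Pi_L$, and similarly for $R$.

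By (3.6), $J_LC_{LL}^{-1/2}$ and $J_RC_{RR}^{-1/2}$ have norm at most 2. Together with (3.7) and (3.3), this gives

$$\|C_{LL}^{-1/2}GC_{RR}^{-1/2}\|_F\le4\|\Pi_L\Pi_R\|_F+\kappa^2kme^{-d}\le4\|\Pi_L\Pi_R\|_F+1.\tag{3.8}$$

Because $|\lambda_j|\ge1-h_j$ and $d\delta=4d^2/m\le4d^2h_j$, we have

$$1-|\rho^p\lambda_j|^2\le2(h_j+d\delta)\le10d^2h_j .$$

Multiplication by $\rho^p$ does not change arguments. So Proposition 3.1, (3.4) and (3.5) yield

$$\|\Pi_L\Pi_R\|_F^2\le100\pi^2d^6\sum_{i\in L,\,j\in R}\frac{h_ih_j}{(g_i+g_j)^2}.\tag{3.9}$$

Group the indices into shells $g/2<g_j\le g$, where $g$ is a power of two. There are $O(b)$ shells, since $1/m<g_j\le\pi$. As $h_j<g_j$, the shell $g$ contains only levels $h<2g$. By (2.2), the sum of the $h_j$ over this shell is at most

$$\sum_{h<2g}h\beta(2g/h+1)=O(\beta bg).$$

For each $g$ we have $\sum_{g'}gg'/(g+g')^2\le3$, where $g'$ runs over the powers of two. The double sum in (3.9) is therefore $O(\beta^2b^3)$. With (3.8), this proves the theorem. ∎

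**Example 3.3.** Some dependence on $\log m$ is necessary. Let $4\mid m$, $n=1$, $k=m$, $z_j=1$, and $\lambda_j=\varrho e^{2\pi\mathrm ij/m}$ with $\varrho^{2m}=1/2$. Then $\beta=O(1)$, $\kappa_2(C)\le2$, and

$$C_{ij}=\frac{1-\varrho^2}{1-\varrho^2e^{2\pi\mathrm i(j-i)/m}} .$$

Thus $|C_{ij}|\ge c/|i-j|$ for $i\ne j$, with an absolute $c>0$. For $L=\{1,\dots,m/4\}$ and $R=\{m/4+1,\dots,m/2\}$, the quantity $\|P_LP_R\|_F^2\ge\|C_{LR}\|_F^2/4$ is at least of order $\log m$.

Moreover, $\operatorname{Re}C_{ij}\ge(1-\varrho^2)/2$ for all $i,j$. Every block of $C$ whose dimensions are proportional to $m$ therefore has spectral norm bounded away from zero. So the couplings between distant frequencies cannot simply be dropped.

## 4 Approximate orthogonalization of $S$ by a sparse matrix

Order the modes so that $\varphi_1\le\dots\le\varphi_k$. Bisect $\{1,\dots,k\}$ recursively into intervals until singletons remain. This gives a binary tree of depth $D=\lceil\log_2k\rceil$. For a node $I$, let $\mathbb C^I$ denote the vectors supported in $I$.

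The following construction belongs to the family of multiwavelet bases [1] and of preconditioners that compress scaled off-diagonal blocks [21]. Theorem 3.2 supplies an a priori bound on the ranks.

**Theorem 4.1.** *Let $S$ have full column rank and let $0<\varepsilon_0\le1/2$. From $C$ one can compute, in $k^{O(1)}$ operations, an invertible $B\in\mathbb C^{k\times k}$ such that*

$$\|(SB)^*(SB)-\mathbb I\|_2\le\varepsilon_0.\tag{4.1}$$

*Each column of $B$ is attached to a node $I$ and belongs to $\mathbb C^I$. At most*

$$w=O(\beta^2b^{13}\varepsilon_0^{-2})$$

*columns are attached to the nodes of any path from the root to a leaf. In particular, each row of $B$ has at most $w$ nonzero entries.*

*Proof.* In this proof, orthogonality in $\mathbb C^k$ refers to the norm $\|x\|_C=\|Sx\|_2$. Let $M=O(\beta^2b^9)$ be the bound of Theorem 3.2, and put

$$\eta=\varepsilon_0/(2D),\qquad r=M/\eta^2 .$$

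Consider a node $I$ with children $L$ and $R$. Start with $\mathcal T_I=\mathbb C^L$. While $\mathcal T_I$ contains an $x$ with $\|P_RSx\|_2>\eta\|x\|_C$, replace $\mathcal T_I$ by the orthogonal complement of $x$ in it. Each test amounts to diagonalizing a Hermitian form by congruence.

The removed vectors are mutually orthogonal. After normalization, each contributes more than $\eta^2$ to $\|P_RP_L\|_F^2$, so there are at most $r$ of them. At the end,

$$|y^*Cx|\le\eta\|x\|_C\|y\|_C,\qquad x\in\mathcal T_I,\ y\in\mathbb C^R.\tag{4.2}$$

Now define subspaces from the root downwards by

$$\mathcal N_{\rm root}=\mathbb C^k,\qquad\mathcal N_L=\mathcal N_I\cap\mathcal T_I,\qquad\mathcal N_R=\mathcal N_I\cap\mathbb C^R .$$

The codimension of $\mathcal N_I$ in $\mathbb C^I$ grows by at most $r$ from a node to a child, so it never exceeds $rD$.

Let $\mathcal W_I$ be the orthogonal complement of $\mathcal N_L\oplus\mathcal N_R$ in $\mathcal N_I$. Its dimension is at most $2rD$. At a leaf put $\mathcal W_I=\mathcal N_I$. Then $\mathbb C^k$ is the direct sum of all the $\mathcal W_I$. Take orthonormal bases of these spaces as the columns of $B$. A path carries at most $2rD^2+1$ columns, which is the stated bound.

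Write $x\in\mathcal N_I$ as $x=x_0+x_L+x_R$, with components in $\mathcal W_I$, $\mathcal N_L$ and $\mathcal N_R$. By (4.2),

$$\big|\,\|x\|_C^2-\|x_0\|_C^2-\|x_L\|_C^2-\|x_R\|_C^2\,\big|\le\eta\big(\|x_L\|_C^2+\|x_R\|_C^2\big).$$

Induction over the tree gives

$$(1-\eta)^D\|y\|_2^2\le\|By\|_C^2\le(1+\eta)^D\|y\|_2^2 ,$$

which implies (4.1). ∎

## 5 Near-optimal selection of the modes

### 5.1 The algorithm

Substitute $x=a+By$. By (4.1), the excess error $\|\mathbf f-Sx\|_2^2-E_k=\|SBy\|_2^2$ is nearly $\|y\|_2^2$. Each $x_j$ depends only on the variables attached to one path of the tree, so the sparsity constraint can be handled recursively.

> **Algorithm 1.** Mode selection.
>
> *Input:* $\mathbf X$, the pairs $(\lambda_j,z_j)$, an integer $0\le\ell\le k$, and $0<\varepsilon\le1$.
>
> 1. Form $C$, $a$ and $\kappa$. Let $\tau$ be the Euclidean norm of the $k-\ell$ entries of $a$ of smallest modulus. If $\tau=0$, return $a$.
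> 2. Compute $B$ from Theorem 4.1 with $\varepsilon_0=\varepsilon/10$.
> 3. Put $\zeta=\varepsilon_0\tau/(k\kappa)$, $\xi=\zeta/(2k\kappa)$, and $\mathcal G=\{u\in\xi(\mathbb Z+\mathrm i\mathbb Z):|u|\le k\tau\}$.
> 4. Call $j$ *active* for $y$ if $|(a+By)_j|>\zeta$. Minimize $\|y\|_2^2$ over all $y\in\mathcal G^k$ with at most $\ell$ active indices, using the recursion (5.2) below.
> 5. Return $a+By$ with its inactive entries set to zero.

**Theorem 5.1.** *Let $S$ have full column rank and let $\mathbf X$ be arbitrary. Algorithm 1 returns a vector $x$ with $\|x\|_0\le\ell$ and*

$$\|\mathbf f-Sx\|_2^2-E_k\le(1+\varepsilon)(E_\ell-E_k).\tag{5.1}$$

*In particular, $\|\mathbf f-Sx\|_2^2\le(1+\varepsilon)E_\ell$. The number of operations is*

$$O\big(nmk+(n+m)k^2\big)+\exp\!\big(O(\beta^2b^{14}\varepsilon^{-3})\big).$$

*Proof.* The case $\tau=0$ is clear. Otherwise let $x_*$ attain $E_\ell$, and put

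$$\Gamma=\|S(x_*-a)\|_2=\sqrt{E_\ell-E_k}.$$

The number $\tau$ is the distance from $a$ to the $\ell$-sparse vectors. Hence $\tau/\kappa\le\Gamma\le\sqrt k\,\tau$.

*Accuracy.* By (4.1), the vector $y_*=B^{-1}(x_*-a)$ satisfies

$$\|y_*\|_2\le\Gamma/\sqrt{1-\varepsilon_0}\le k\tau .$$

Round the real and imaginary parts of $y_*$ towards zero to multiples of $\xi$. This gives $\hat y\in\mathcal G^k$ with $\|\hat y\|_2\le\|y_*\|_2$. Since $\|B\|_2\le\kappa\|SB\|_2\le\sqrt2\,\kappa$,

$$\|a+B\hat y-x_*\|_2\le\sqrt2\,\kappa\,\xi\sqrt{2k}\le\zeta .$$

All indices outside the support of $x_*$ are thus inactive for $\hat y$. So $\hat y$ is feasible in Line 4, and the minimizer satisfies $\|y\|_2\le\|y_*\|_2$.

Line 5 changes each entry by at most $\zeta$, and $S$ has unit columns. Therefore

$$\|S(x-a)\|_2\le\|SBy\|_2+k\zeta\le\Big(\sqrt{\tfrac{1+\varepsilon_0}{1-\varepsilon_0}}+\varepsilon_0\Big)\Gamma\le(1+3\varepsilon_0)\Gamma .$$

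Squaring gives (5.1).

*Cost.* Forming $C$ and $S^*\mathbf f$ accounts for the first term. It remains to carry out Line 4.

Let $y_I$ denote the variables attached to a node $I$, and let $\mathbf y$ be an assignment to the variables of its proper ancestors. Whether $j\in I$ is active depends only on $\mathbf y$ and on the variables in the subtree of $I$. Let $\Phi_I(p;\mathbf y)$ be the least sum of squared moduli of these subtree variables for which at most $p$ indices of $I$ are active. Its value is $+\infty$ if there is no such assignment.

At a leaf, $\Phi_I$ is found by enumeration. At a node with children $L$ and $R$,

$$\Phi_I(p;\mathbf y)=\min_{y_I}\Big\{\|y_I\|_2^2+\min_{p'+p''=p}\big[\Phi_L(p';\mathbf y,y_I)+\Phi_R(p'';\mathbf y,y_I)\big]\Big\},\tag{5.2}$$

where the entries of $y_I$ range over $\mathcal G$. Each call returns the values and minimizers for all $0\le p\le\ell$.

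A node performs $k^{O(1)}$ operations for each assignment to its own and its ancestors' variables. The total is therefore $k^{O(1)}|\mathcal G|^w$. Finally, $|\mathcal G|=O(k^6\kappa^4\varepsilon^{-2})$, so $\ln|\mathcal G|=O(b/\varepsilon)$. ∎

**Remark 5.2.** Running the algorithm for all $\ell$ gives a $(1+\varepsilon)$-approximation for the objective $\|\mathbf f-Sx\|_2^2+\gamma\|x\|_0$, for every $\gamma\ge0$. This is the problem that is relaxed in [14].

**Remark 5.3.** For real data one wants the selected set to be closed under conjugation. Conjugate modes have the same $\varphi_j$, so each pair can be made a single leaf, with both indices counted as active when either is. The same proof gives (5.1) relative to the best conjugation-closed set of at most $\ell$ modes. Recomputing the amplitudes then yields a real reconstruction [9, §6.4].

### 5.2 Application to DMD

When the modes reproduce the data, the crowding is automatically logarithmic.

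**Theorem 5.4.** *Let $S$ have full column rank, let $\sigma_k(\mathbf X)>0$, and suppose that*

$$\|\mathbf X-Z\operatorname{diag}(a)V\|_2\le\tfrac12\sigma_k(\mathbf X).\tag{5.3}$$

*These conditions hold for every untruncated DMD. If $\sigma_1(\mathbf X)/\sigma_k(\mathbf X)\le K$ and $\kappa_2(S)\le K$, then Algorithm 1 attains (5.1) in*

$$O(nmk)+\exp\!\big(O(\varepsilon^{-3}\log^{16}(mK))\big)\tag{5.4}$$

*operations.*

*Proof.* The columns of $Z$ are unit vectors, so $\|Z\operatorname{diag}(x)\|_F=\|x\|_2$ for all $x$. For an untruncated DMD this gives

$$\|Sx\|_2=\|Z\operatorname{diag}(x)V\|_F\ge\sigma_{\min}(V)\|x\|_2,\tag{5.5}$$

as in [9, §5.1]. Hence $S$ has full column rank, and the left side of (5.3) is zero by §2.1.

In general, (5.3) implies

$$\tfrac12\sigma_k(\mathbf X)\le\sigma_k\big(Z\operatorname{diag}(a)V\big)\le\|a\|_2\,\sigma_k(V)\le\kappa\|\mathbf X\|_F\,\sigma_k(V).$$

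Since $k\le\min(m,n)$ and $\kappa\le\sqrt kK$, the matrix $V$ has full row rank and $\|V^\dagger\|_2\le2mK^2$. Proposition 2.1 gives $\beta=O(\log(mK))$. Also $b=O(\log(mK))$, and Theorem 5.1 applies. ∎

### 5.3 Noisy data

A small amount of noise removes all assumptions on the underlying snapshots. The area argument in the next proof is adapted from Banks, Kulkarni, Mukherjee and Srivastava [2].

**Theorem 5.5.** *Let $n\ge m\ge2$ and $0<\varsigma,p\le1$. Let*

$$\mathbf F=(\mathbf f_1,\dots,\mathbf f_{m+1})=\mathbf F_0+\varsigma\mathbf N,$$

*where $\|\mathbf F_0\|_2\le1$ and $\mathbf N$ has independent standard complex Gaussian entries. With probability at least $1-p$, the untruncated DMD of $\mathbf F$ exists and*

$$\max\{\kappa_2(\mathbf X),\kappa_2(S)\}\le\big(n/(\varsigma p)\big)^{O(1)} .$$

*On this event, for all $\ell$ and $\varepsilon$, Algorithm 1 attains (5.1) for the noisy data in*

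$$O(nm^2)+\exp\!\Big(O\big(\varepsilon^{-3}\log^{16}\tfrac n{\varsigma p}\big)\Big)$$

*operations.*

*Proof.* Put $A=4n/\sqrt p$. Markov's inequality for $\|\mathbf N\|_F^2$ gives $\|\mathbf F\|_2\le A$, except with probability $p/3$.

A complex Gaussian variable of variance $s^2$, with any mean, has modulus at most $t$ with probability at most $t^2/s^2$. Condition on all columns of $\mathbf X$ but one, and apply this to the component of the remaining column along a unit vector orthogonal to the others. Except with probability $p/3$, every column has distance at least $\varsigma\sqrt{p/(3m)}$ from the span of the others. Since $\|\mathbf X^\dagger\|_F^2$ is the sum of the inverse squares of these distances, $\|\mathbf X^\dagger\|_2\le A/\varsigma$.

On these two events $\kappa_2(\mathbf X)\le A^2/\varsigma$. The moduli of the coefficients of $\chi$ in (2.1) then sum to at most $Q=1+\sqrt mA^2/\varsigma$, and its roots have modulus at most $Q$.

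Now condition on any $\mathbf X$ of full column rank with $\|\mathbf X\|_2\le A$. For fixed $\lambda$, the value $\chi(\lambda)$ is complex Gaussian with variance

$$\varsigma^2\|v(\lambda)^T\mathbf X^\dagger\|_2^2\ge\varsigma^2\|v(\lambda)\|_2^2/A^2 .$$

The local behavior of $\chi$ at its roots gives

$$\Sigma:=\sum_{|\lambda_j|<2Q}\frac{\|v(\lambda_j)\|_2^2}{|\chi'(\lambda_j)|^2}\le\liminf_{t\to0}\frac1{\pi t^2}\int_{|\lambda|<2Q}\|v(\lambda)\|_2^2\,\mathbf 1_{\{|\chi(\lambda)|\le t\}}\,d^2\lambda .$$

Both sides are infinite if the disc contains a multiple root. By Fatou's lemma, the conditional expectation of $\Sigma$ is at most $4Q^2A^2/\varsigma^2$. Excluding a third event of probability at most $p/3$, we have $\Sigma\le12Q^2A^2/(\varsigma^2p)$. In particular, all roots are simple.

The $j$th column of $V^{-1}$ is the coefficient vector of

$$\frac{\|v(\lambda_j)\|_2}{\chi'(\lambda_j)}\cdot\frac{\chi(\lambda)}{\lambda-\lambda_j}.$$

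Each coefficient of $\chi(\lambda)/(\lambda-\lambda_j)$ has modulus at most $Q$. To see this, divide starting from the leading term if $|\lambda_j|\le1$, and from the constant term otherwise. Hence $\|V^{-1}\|_F^2\le mQ^2\Sigma$, and (5.5) gives $\kappa_2(S)\le mQ\sqrt\Sigma$. Theorem 5.4 completes the proof. ∎

## 6 Limits of mode selection

We use the following consequence of Dinur's PCP theorem of quasi-linear size [8] and the reductions of Papadimitriou and Yannakakis [19]. There are constants $d_0$ and $\gamma_0>0$, and a polynomial-time map from 3-CNF formulas with $N$ clauses to pairs consisting of a graph and an integer $q$, with these properties:

- The graph has $m\le N(\log N)^{O(1)}$ vertices and maximum degree at most $d_0$, and $1\le q\le m$.
- If the formula is satisfiable, the graph has an independent set of size $q$.
- Otherwise every independent set has size at most $q-\gamma_0m$. Consequently, every set of $q$ vertices spans at least $\gamma_0m$ edges.

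Under ETH, satisfiability of such formulas cannot be decided in time $2^{o(N)}$ [13]. In this section time refers to Turing machines.

**Theorem 6.1.** *There is a constant $c>0$ with the following property. Consider untruncated DMDs with $n=k=m$ and $\kappa_2(S)\le2$. The snapshots and the unnormalized Ritz pairs are given exactly, with rational real and imaginary parts of $m^{O(1)}$ bits. Finding at most $\ell$ modes with squared error at most $(1+\varepsilon)E_\ell$ is NP-hard in each of the following cases:*

1. *$\varepsilon=c/m$ and $\kappa_2(\mathbf X)\le4$;*
2. *$\varepsilon=c$ and $\kappa_2(\mathbf X)\le2^m$.*

*Under ETH, neither case can be solved in time $\exp(O(m^{s}))$ for any fixed $s<1$.*

*Proof.* Let $H$ be the adjacency matrix of the graph divided by $d_0$, so that $\|H\|_2\le1$. Take $t=1/(4m)$ in case 1 and $t=1/4$ in case 2. Define

$$C_0=(\mathbb I-tH)^{-1},\qquad\varrho=1-2t,\qquad\Lambda=\varrho\operatorname{diag}(e^{2\pi\mathrm ij/m})_{j=1}^m,\qquad A=C_0-\Lambda^*C_0\Lambda .$$

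The spectrum of $C_0$ lies in $[(1+t)^{-1},(1-t)^{-1}]$. Therefore

$$\frac{2t-4t^3}{1-t^2}\,\mathbb I\preceq A\preceq\frac{6t-8t^2+4t^3}{1-t^2}\,\mathbb I ,$$

and $\kappa_2(A)\le24/7$. With $\mathbf e=(1,\dots,1)^T$, put

$$Z_0=(1-\varrho^{2m})^{-1/2}A^{1/2},\qquad\mathbf f_i=Z_0\Lambda^{i-1}\mathbf e,\quad i=1,\dots,m+1 .$$

Then $\mathbf X=Z_0\mathbb V$, where the unscaled Vandermonde matrix $\mathbb V$ is a Fourier matrix times $\operatorname{diag}(1,\varrho,\dots,\varrho^{m-1})$. Hence $\kappa_2(\mathbf X)\le1.9\,\varrho^{1-m}$, which is at most $3.8$ in case 1 and $0.95\cdot2^m$ in case 2.

The DMD of these snapshots returns $\Lambda$ and the columns of $Z_0$. The unscaled LS matrix $S_0=\mathbb V^T\odot Z_0$ satisfies $\mathbf f=S_0\mathbf e$. Since $\Lambda^m=\varrho^m\mathbb I$, a telescoping sum gives

$$S_0^*S_0=\sum_{i=0}^{m-1}\Lambda^{*i}Z_0^*Z_0\Lambda^i=\frac{C_0-\Lambda^{*m}C_0\Lambda^m}{1-\varrho^{2m}}=C_0 .$$

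In particular, $\kappa_2(S)\le\kappa_2(S_0)^2\le5/3$.

Let $\ell=m-q$, and suppose that a set $\mathcal D$ of $q$ modes is discarded. Let $e(\mathcal D)$ be the number of edges it spans. By the Schur complement formula, the least squared error is

$$\mathbf e^T\big((C_0^{-1})_{\mathcal D\mathcal D}\big)^{-1}\mathbf e=\sum_{p\ge0}t^p\,\mathbf e^T(H_{\mathcal D\mathcal D})^p\mathbf e\ \ge\ q+\frac{2t}{d_0}e(\mathcal D).$$

It equals $q$ if $\mathcal D$ is independent. So $E_\ell=q$ for a satisfiable formula, and $E_\ell\ge q(1+2t\gamma_0/d_0)$ otherwise. With $c=\gamma_0/(4d_0)$, the latter bound is $q(1+2\varepsilon)$ in both cases.

Finally, round $Z_0$ and $\Lambda$ to $O(m)$ bits, and generate the snapshots exactly from the rounded matrices. The matrices $\mathbf X$, $S_0$ and their pseudoinverses have norms $2^{O(m)}$. A sufficiently large constant in the precision therefore preserves the stated bounds on the condition numbers, and changes the error for each $\mathcal D$ by less than $\varepsilon/10$. A $(1+\varepsilon)$-approximate selection thus decides satisfiability. The ETH statement follows from $m\le N(\log N)^{O(1)}$. ∎

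Case 1 shows that exact selection is NP-hard for $K\le4$. Under ETH, it also shows that the exponent $3$ in (5.4) cannot be replaced by a number below one, whatever the other exponent is. Case 2 shows the same for the exponent $16$.

## 7 Concluding remarks

For the untruncated DMD with polynomially bounded condition numbers, the reconstruction wizard of [9] can be realized to any fixed relative accuracy in quasi-polynomial time, although exact selection is NP-hard. The underlying fact is Theorem 3.2: the overlap between frequency bands depends on the mode shapes only through the logarithm of the condition number.

We have not optimized the exponents or analyzed Algorithm 1 in floating point arithmetic. General snapshot weights are not covered, although geometric forgetting factors can be absorbed into the $\lambda_j$ before applying Theorem 5.1. It remains open whether polynomial time is possible for fixed $\varepsilon$ and polynomially bounded $K$.
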